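\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\SReg}{\mathrm{SReg}}
\newcommand{\DReg}{\mathrm{DReg}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\term}{\mathbf{term}}
\newcommand{\wake}{\mathsf{wake}}
\newcommand{\Trap}{\textup{\textsc{Trap}}}
\newcommand{\Base}{\textup{\textsc{Base}}}
\newcommand{\XG}{\Xi^{\mathrm{G}}}
\newcommand{\XM}{\Xi^{\mathrm{M}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Achieving Minimax Switching Regret in Bandits\\
for All Numbers of Switches Simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}

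\begin{document}
\maketitle

\begin{abstract}
We study bandits with $A$ arms and $T$ rounds against an oblivious adversary,
where the benchmark is the best arm sequence with at most $S-1$ switches.
\citet{qian2026} obtained near-optimal static and dynamic regret at the same
time, for deterministic losses with a known number of changes.
\citet{zhang2026} then obtained expected regret $O(\sqrt{SAT}\log^4T)$ for
every $S$. We give one algorithm with expected regret $O(\sqrt{SAT})$ for every
$S$, which matches the lower bound up to an absolute constant. To our
knowledge, a bound free of logarithms is new even when $S$ is known. Given a
confidence level $\delta$, the algorithm has regret
$O(\sqrt{(S+\log(1/\delta))AT})$ for all $S$ at once with probability
$1-\delta$. In particular, static and dynamic regret can both be minimax
optimal when the losses are noisy and the number of changes is unknown.

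The algorithm replaces uniform mixing by rare sequential tests, each of which
risks one unit of loss. The gains of successful tests pay for restarts and for
further tests.
\end{abstract}

\section{Introduction}

A bandit learner pulls one of $A$ arms in each of $T$ rounds and sees only the
loss of that arm. Its regret is its total loss minus that of a benchmark, and
the achievable regret depends on how often the benchmark may change arms.
\emph{Static regret} allows no change, and its minimax value is
$\Theta(\sqrt{AT})$ \citep{auer2002,audibert2009}. \emph{Switching regret}
allows a sequence made of $S$ constant segments. It covers \emph{dynamic
regret}, where the benchmark follows the best arm of a changing environment.
Here the lower bound is $\Omega(\sqrt{SAT})$, and exponential-weights methods
tuned to $S$ achieve $O(\sqrt{SAT\log(AT/S)})$ \citep{auer2002,audibert2010}.

The number $S$ describes a benchmark chosen in hindsight, so a learner rarely
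has grounds for committing to one value. Two gaps therefore separate these
upper bounds from the ideal guarantee: the logarithm, and the need to know $S$.
We ask whether both can be closed: \emph{can one algorithm have regret
$O(\sqrt{SAT})$ for every $S$, with no logarithmic factor?}

Against an adaptive adversary the answer is no \citep{marinov2021}. Against an
oblivious one, \citet{qian2026} achieved static regret
$O(\sqrt{AT}\log(T/\delta))$ together with dynamic regret
$O(\sqrt{SAT}\log(T/\delta))$, with probability $1-O(\delta)$. They assume
that the losses are noiseless and that the loss vector changes $S-1$ times for
a known $S$. The strongest result we know for unknown $S$ is that of
\citet{zhang2026}, who handles arbitrary oblivious losses and proves expected
regret $O(\sqrt{SAT}\log^4T)$ for every $S$.

We answer the question positively for oblivious adversaries. Let $\Reg_S$ be
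the regret against the best sequence with at most $S$ segments.
Theorem~\ref{thm:main} shows that two settings of one algorithm give,
respectively,
\[
\E\Big[\max_{S}\frac{\Reg_S}{\sqrt{SAT}}\Big]\le C
\qquad\text{and}\qquad
\Pr\Big[\forall S:\ \Reg_S\le C\sqrt{(S+\log(1/\delta))AT}\Big]\ge1-\delta,
\]
where $C$ is an absolute constant. The first bound determines the minimax
switching regret up to a constant and shows that adapting to $S$ costs only a
constant factor. In the second, the term $\sqrt{AT\log(1/\delta)}$ is
necessary already for $S=1$. Relative to \citet{qian2026}, we drop both
assumptions and the multiplicative logarithms. Relative to \citet{zhang2026},
we remove the factor $\log^4T$ and add a high-probability guarantee.

Two ideas in our algorithm come from those papers. \citet{qian2026} pay for
exploration with the negative regret that it uncovers. \citet{zhang2026} tests
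a main learner on randomly reserved rounds, and restarts it at twice the
learning rate once the tests have gained enough; our outer loop follows this
scheme. The tests themselves are our contribution. They find a profitable
interval without searching over its length, and they adjust their own
frequencies so that running all scales together costs a constant factor.
Appendix~\ref{app:related} gives further references.

\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\Delta_A$ for the distributions on $[A]$, and
$\ind\{\cdot\}$ for indicators. The letter $C$ denotes an absolute constant
that may change from line to line, and $O(\cdot)$ hides only such constants.

\paragraph{Problem Setup}
Let $A\ge2$. The adversary fixes $c_1,\dots,c_T\in[0,1]^A$ before play begins.
In round $t$ the learner, who knows $A$ and $T$, pulls $a_t$ and observes
$c_t(a_t)$. A \emph{comparator} is a sequence $u\in[A]^T$, and its
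\emph{segments} are the maximal intervals on which it is constant. For
$S\in[T]$, define
\[
\Reg_S=\sum_{t=1}^Tc_t(a_t)-
\min_{u\text{ with at most $S$ segments}}\ \sum_{t=1}^Tc_t(u_t).
\]
The minimizer does not depend on the learner's randomness. Noisy losses reduce
to this setting (Corollary~\ref{cor:noisy}). The following known lower bounds
serve only to show tightness.

\begin{theorem}[Theorem 5.1 of \citealp{auer2002}; Theorem 1 of
\citealp{gerchinovitz2016}]\label{thm:lower}
\textup{(a)} There is a distribution over loss sequences under which every
algorithm has $\E[\Reg_1]\ge\frac1{20}\min\{\sqrt{AT},T\}$.
\textup{(b)} If $\delta\in(0,\frac14)$ and $T\ge32(A-1)\log(2/\delta)$, then
for every algorithm there is a loss sequence on which
$\Reg_1\ge\frac1{27}\sqrt{(A-1)T\log(1/(4\delta))}$ with probability at least
$\delta/2$.
\end{theorem}

Concatenating $S$ independent instances from part (a), each of length
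$\lfloor T/S\rfloor$, gives $\E[\Reg_S]=\Omega(\min\{\sqrt{SAT},T\})$ even for
an algorithm that knows $S$.

\paragraph{Paper organization}
Section~\ref{sec:idea} describes the ideas informally.
Section~\ref{sec:warmup} builds the basic test and treats known $S$.
Section~\ref{sec:general} gives the full algorithm and the main theorem. The
proofs are in Appendices~\ref{app:conc}--\ref{app:main}.

\section{Cheap Tests against an Oblivious Adversary}\label{sec:idea}

The logarithm in the bound for EXP3.S \citep{auer2002} reflects a recovery
time. A poor arm must receive a very small weight, and when it becomes good the
weight has to double many times. We replace the small weight by a small
probability of starting a full test.

Picture repeated comparisons of an arm with the learner as a $\pm1$ walk, where
an up step means that the arm did better. Watching a step earns its value. At
each step, with probability $1/h$, start a \emph{probe} holding one token, and
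let it watch until it has $0$ or $h$ tokens. A probe never loses more than its
token. Now suppose that the walk rises by $2h$. Whatever the duration or shape
of the rise, there are $h$ starting times from which a probe would succeed,
namely the last upcrossings of the first $h$ levels. If the walk does not react
to the probes, one of these times is chosen with constant probability. An
adaptive adversary could instead ruin each probe as soon as it appears.

A successful probe leaves a profit. By betting that profit, we can collect a
constant fraction of what the learner is losing to the arm. This is enough to
pay for restarting an algorithm with optimal static regret, which settles the
case of known $S$.

When $S$ is unknown, so is the right scale $h$, and fine scales are too
expensive to test all the time. Splitting a fixed budget among the scales would
bring back logarithms. We instead start the scales at geometrically decreasing
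budgets and let each one reinvest its own profit. A profitable scale then
increases its testing rate exponentially fast, while an unprofitable one stays
cheap.

\section{Warm-Up: Removing the Logarithm When $S$ Is Known}\label{sec:warmup}

\subsection{Duels and Traps}

Our algorithms maintain a \emph{reference distribution} $p_t\in\Delta_A$. Let
\[
r_t(a)=\tfrac12\big(\inner{p_t,c_t}-c_t(a)\big)\in[-\tfrac12,\tfrac12].
\]
A \emph{duel} for arm $a$ takes one round. Draw a uniform sign $\sigma$. Pull
$a_t\sim p_t$ if $\sigma=1$, and pull $a_t=a$ if $\sigma=-1$. Then draw the
\emph{outcome} $\xi_t\in\{-1,1\}$ with mean $\sigma c_t(a_t)$. Overall,
$\xi_t$ has mean $r_t(a)$, and the loss has mean $\inner{p_t,c_t}-r_t(a)$. In
every round without a duel, we pull $a_t\sim p_t$ and set $\xi_t=0$. Hence, for
any comparator $u$,
\begin{equation}\label{eq:decomp}
c_t(a_t)-c_t(u_t)=2r_t(u_t)-\xi_t+\epsilon_t,
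\end{equation}
where $\epsilon_t=c_t(a_t)+\xi_t-\inner{p_t,c_t}$ is a martingale difference
with $|\epsilon_t|\le2$.

\begin{algorithm}[ht]
\caption{$\Trap(h,w)$, with real scale $h\ge1$ and intensity $w\in(0,1]$}
\label{alg:trap}
Let $g=Ah$, $m=Ah^2$ and $q(x)=x(x+1)/m$. Keep token counts $y(a)$ and $x(a)$
for each arm, and a \emph{purse}, all initially zero. When called in a round,
perform step 1 or step 2 with probability $\frac12$ each, and then step 3.
\begin{enumerate}[nosep]
\item \emph{Probe.} Draw $a$ uniformly. With probability $w/h$, add one token
(a \emph{seed}) to $y(a)$. If $y(a)\ge1$, hold a duel for $a$ and add the
outcome to $y(a)$. If now $y(a)\ge h$, \emph{promote} $a$: move all tokens of
$y(a)$ to $x(a)$.
\item \emph{Bet.} Select arm $a$ with probability $q(x(a))$, and no arm with
the remaining probability. If $a$ is selected, hold a duel for $a$ and add the
outcome to $x(a)$.
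\item \emph{Collect.} While $Q=\sum_aq(x(a))>1$, draw $a$ with probability
$q(x(a))/Q$ and move one token from $x(a)$ to the purse.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:trap} is our basic test. Its step 3 keeps the probabilities
in step 2 valid. Since $q(0)=0$, all counts remain nonnegative integers. Tokens
are created or destroyed only by seeds and duels, so at all times
\begin{equation}\label{eq:account}
\text{sum of the trap's outcomes}\ \ge\ \text{purse}-\text{number of seeds}.
\end{equation}
The next lemma says that a trap turns an advantage of order $g$ into a profit
of the same order.

\begin{lemma}\label{lem:trap}
Suppose that the distributions $p_t$ and a set $F$ of rounds are fixed, and
that $\Trap(h,w)$ is called in each round of $F$ independently with probability
$\pi$, and in no other round. Let $I$ consist of consecutive elements of $F$,
and suppose that for some arm $a$,
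\[
\pi|I|\le m\qquad\text{and}\qquad\pi\sum_{t\in I}r_t(a)\ge128g.
\]
Then, given any history before $I$, the purse grows by at least $g$ during $I$
with probability at least $w/8$.
\end{lemma}

\subsection{Restarts Paid for by a Trap}

Algorithm~\ref{alg:base} computes $p_t$ with the $\frac12$-Tsallis regularizer
\citep{audibert2009,zimmert2021} and implicit exploration
\citep{kocak2014,neu2015}. A phase has static regret $O(g)$. If the comparator
switches and $p_t$ falls behind, a trap collects enough to pay for a new phase.

\begin{algorithm}[ht]
\caption{$\Base(h)$, with integer scale $h\ge1$}\label{alg:base}
Let $g=Ah$, $m=Ah^2$ and $\psi(p)=-2\sqrt m\sum_a\sqrt{p(a)}$. Work in phases,
each using fresh randomness. A phase begins with $\hat C=0\in\mathbb R^A$ and a
new $\Trap(h,1)$, called its \emph{guard}. In round $t$, set
$p_t=\argmin_{p\in\Delta_A}\{\inner{p,\hat C}+\psi(p)\}$ and do one of the
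following.
\begin{enumerate}[nosep]
\item With probability $\frac12$, \emph{learn}: pull $a_t\sim p_t$ and add
$\hat c_t$ to $\hat C$, where
$\hat c_t(a)=\frac{c_t(a)\ind\{a_t=a\}}{p_t(a)+1/g}$.
\item With probability $\frac14$, call the guard.
\item With probability $\frac14$, \emph{pass} the round and ignore its
feedback.
\end{enumerate}
End the phase after $m$ rounds, or after the round in which the guard's purse
reaches $8g$, whichever is first.
\end{algorithm}

In Lemmas~\ref{lem:base}--\ref{lem:audit}, a run may start at any time. We
number its rounds from $1$, and there are at most $T$ of them. Let $\XG_t$ be
the sum of the outcomes of all guards through round $t$.

\begin{lemma}\label{lem:base}
Fix $z\ge1$ and a comparator $u$ with at most $S$ segments. With probability at
least $1-Ce^{-z}$, $\Base(h)$ satisfies, for all $t$,
\[
-\XG_t\le\frac{2T}h+z\qquad\text{and}\qquad
2\sum_{s\le t}r_s(u_s)-\XG_t\le C\Big(\frac Th+g(S+z)\Big).
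\]
\end{lemma}

\paragraph{Combining the pieces}
Run $\Base(h)$ alone, so that passed rounds contain no duel. Sum
\eqref{eq:decomp}, and apply Lemma~\ref{lem:base} and
Lemma~\ref{lem:conc}(iv). This gives $\Reg_S\le C(T/h+Ah(S+z))$ with
probability at least $1-Ce^{-z}$. Integrating the tail proves the following.

\begin{theorem}\label{thm:known}
If $SA\le T$, then $\Base(\lceil\sqrt{T/(SA)}\rceil)$ has
$\E[\Reg_S]=O(\sqrt{SAT})$.
\end{theorem}

\section{General Algorithm}\label{sec:general}

The general algorithm takes a confidence parameter $\nu\ge1$. We assume
$T\ge\nu A$, since otherwise any algorithm satisfies Theorem~\ref{thm:main}.
Let $J=\lfloor\log_2\sqrt{T/(\nu A)}\rfloor$. For $0\le j\le J$, define
\[
h_j=2^{J-j},\qquad g_j=Ah_j,\qquad m_j=Ah_j^2,\qquad B_j=T/h_j=2^jB_0.
\]
Scale $j$ is meant for comparators with about $\nu4^j$ segments, and $B_j$ is
the target regret against them. Indeed,
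\begin{equation}\label{eq:scales}
\nu4^jg_j\le B_j\le2\sqrt{\nu4^jAT}.
\end{equation}
We also set
\[
L_j=(j+1)(j+2),\qquad\omega_j=3^{-j},\qquad\alpha_j=\omega_j/L_j,\qquad
\beta=\tfrac1{12},
\]
and let $\Gamma\ge1$ be an absolute constant, chosen in
Appendix~\ref{app:main}.

\begin{algorithm}[ht]
\caption{Adaptive algorithm}\label{alg:main}
For epochs $\ell=0,1,\dots,J$, until the horizon is reached:
\begin{enumerate}[nosep]
\item Start $\Base(h_\ell)$ and monitors $\ell+1,\dots,J$
(Algorithm~\ref{alg:monitor}), each with its own independent randomness. All
traps use the reference distribution $p_t$ of $\Base(h_\ell)$.
\item Offer each round passed by $\Base(h_\ell)$ to monitors
$J,J-1,\dots,\ell+1$ in this order, until one of them calls a trap. As always,
pull $a_t\sim p_t$ if no duel takes place.
\item Let the \emph{revenue} $P_t$ be the sum of the purses of all traps that
monitors have created in this epoch. End the epoch after the first round with
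$P_t\ge\Gamma B_\ell$. (Epoch $J$ has no monitors and never ends.)
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Monitor $j$}\label{alg:monitor}
Divide all rounds from the start of the epoch, offered or not, into blocks of
length $m_j$. Set $w_1=\omega_j$. In block $k$:
\begin{enumerate}[nosep]
\item Create a \emph{hunter} $\Trap(h_j,1)$ and a \emph{scout}
$\Trap(\max\{1,h_j/L_j\},\min\{1,w_k\})$. Wake up with probability
$\min\{1,w_k\}$; otherwise begin the block asleep.
\item When offered a round while awake, call the hunter. When offered a round
while asleep, call the scout with probability $1/L_j$, and otherwise pass.
\item For each token entering the scout's purse, toss an independent coin with
success probability $\beta/g_j$. On a success, be awake from the next round
until the block ends.
\item At the end of the block, set
$Y_k=\min\{L_j,\ (\text{hunter's purse})/g_j\}$ and
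\begin{equation}\label{eq:update}
w_{k+1}=\max\big\{\omega_j,\ (1-\alpha_j)(w_k+\alpha_j\beta Y_k)\big\}.
\end{equation}
\end{enumerate}
\end{algorithm}

\paragraph{The hunter}
Keeping monitor $j$ awake throughout would cost order $B_j$ in seeds. At the
initial intensities the costs are $\omega_jB_j=(2/3)^jB_0$, which sum to
$O(B_0)$. Under \eqref{eq:update}, a hunter's profit raises the intensity, and
the increase decays at a rate that makes its total cost a small fraction of
that profit.

\paragraph{The scout}
Sampling blocks would miss regret that is concentrated in a few of them. The
scout wakes the monitor inside such blocks. Because they contain many
opportunities, a $1/L_j$ share of the rounds is enough. These shares are
summable, so all scouts can work side by side.

\subsection{Analysis of the Monitors and the Main Theorem}

We analyze each epoch as if its stopping rule were removed. Our bounds hold for
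all $t$ at once, so they also hold when the epoch really ends, and their
constants do not depend on $\Gamma$. Without the stopping rule, influence runs
in one direction only: $p_t$ and the rounds offered to monitor $j$ are
determined by $\Base$ and the monitors $i>j$. Conditioning on these puts
monitor $j$ in the setting of Lemma~\ref{lem:trap}.

\paragraph{The monitors pay for themselves}
Let $\XM_t$ be the sum of the outcomes of all hunters and scouts through round
$t$ of the epoch.

\begin{lemma}\label{lem:cost}
Fix an epoch $\ell$ and $z\ge1$. With probability at least $1-2e^{-z}$, for all
$t$,
\[
\XM_t\ge\tfrac12P_t-32B_0-3g_\ell z.
\]
\end{lemma}

\paragraph{Small revenue certifies small regret}
The next lemma charges a switch at the fine scale $g_j$, although $\Base$ runs
at the coarser scale $g_\ell$.

\begin{lemma}\label{lem:audit}
Fix an epoch $\ell$, an index $j$ with $\ell<j\le J$, a comparator $u$, and
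$z\ge1$. Let $S_t$ be the number of segments of $u$ that meet the first $t$
rounds of the epoch. With probability at least $1-Ce^{-z}$, for all $t$,
\[
\sum_{s\le t}r_s(u_s)\le C\Big(P_t+B_0+g_\ell z+\frac t{h_j}+g_jS_t
+\frac{g_j(z+j)}{\alpha_j}\Big).
\]
\end{lemma}

\paragraph{Regret guarantees}
Consider a comparator with at most $\nu4^j$ segments. The epochs $\ell<j$ have
revenue thresholds summing to $O(B_j)$, so Lemma~\ref{lem:audit} bounds their
total regret by $O(B_j)$. An epoch $\ell\ge j$ costs $O(B_\ell)$ by
Lemma~\ref{lem:base}. For $\ell>j$, Lemma~\ref{lem:cost} shows that the
previous epoch has already earned this amount. Appendix~\ref{app:main} carries
out the summation and proves our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every loss sequence, every
$\nu\ge1$ and every $z\ge1$, Algorithm~\ref{alg:main} satisfies, with
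probability at least $1-Ce^{-z}$,
\begin{equation}\label{eq:main}
\Reg_S\le C\Big(1+\frac z\nu\Big)\sqrt{(S+\nu)AT}\qquad
\text{for all }S\in[T].
\end{equation}
In particular:
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item With $\nu=1$, we have $\E[\max_S\Reg_S/\sqrt{SAT}]=O(1)$. Hence
$\E[\Reg_S]=O(\sqrt{SAT})$ for every $S$.
\item With $\nu=1+\log(1/\delta)$, with probability at least $1-\delta$,
$\Reg_S=O\big(\sqrt{(S+\log(1/\delta))AT}\big)$ for all $S$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:lower}, this shows that the minimax switching
regret against an oblivious adversary is $\Theta(\min\{\sqrt{SAT},T\})$, and
that one algorithm attains it for all $S$.

To compare with \citet{qian2026}, let $c_1,\dots,c_T$ be independent random
vectors in $[0,1]^A$ with means $\bar c_t$. Deterministic losses are the case
$c_t=\bar c_t$. Define
\[
\SReg=\max_a\sum_t\big(\bar c_t(a_t)-\bar c_t(a)\big),\qquad
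\DReg=\sum_t\big(\bar c_t(a_t)-\min_a\bar c_t(a)\big).
\]
Let $S^\star$ be the least number of segments in a sequence of mean-optimal
arms; it is at most one plus the number of changes of $\bar c_t$. Let
$V=\sum_{t\ge2}\|\bar c_t-\bar c_{t-1}\|_\infty$.

\begin{corollary}\label{cor:noisy}
Without knowing $S^\star$ or $V$, Algorithm~\ref{alg:main} with $\nu=1$
achieves
\[
\E[\SReg]=O(\sqrt{AT}),\qquad
\E[\DReg]=O\Big(\min\big\{\sqrt{S^\star AT},\
\sqrt{AT}+(AV)^{1/3}T^{2/3}\big\}\Big).
\]
With $\nu=1+\log(1/\delta)$, both bounds hold for $\SReg$ and $\DReg$ with
probability at least $1-4\delta$, after adding $O(\sqrt{AT\log(1/\delta)})$.
\end{corollary}

\section{Conclusion}

Against an oblivious adversary, one bandit algorithm is minimax optimal up to a
constant for every number of switches. Our constants are large, and we have not
tried to reduce them. The proof uses obliviousness even when $S$ is known, so
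it does not decide whether the logarithm can be removed for known $S$ against
an adaptive adversary. It would also be interesting to find an analogue of
Lemma~\ref{lem:trap} for contextual or linear bandits, where probing every
policy separately is too expensive.

\appendix

\section{Related Work}\label{app:related}

Adapting to the number of switches in adversarial bandits was posed as an open
problem by \citet{auer2019}. The bandit-over-bandit method of
\citet{cheung2022} adapts at an additive cost of order $T^{3/4}$.
\citet{qian2026} handled two benchmarks at once using Blackwell
approachability, and \citet{zhang2026} settled the oblivious case in
expectation up to logarithms. Zhang's tests are entropic mirror descent
instances with random learning rates, one for each dyadic interval. Logarithms
enter there through the priors, the dyadic cover, and the sharing of
probability among tests. Our traps need no cover by intervals, and an awake
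monitor receives a constant share of the rounds unless a finer one is awake.
\citet{rumi2026} adapt to the number of switches in unconstrained linear
bandits, a setting that does not include ours.

For stochastic nonstationary bandits, dynamic regret that is optimal up to
logarithms is achievable without prior knowledge
\citep{auer2019,chen2019,wei2021,suk2022,abbasi2023}. The variation budget $V$
is due to \citet{besbes2014}. Scheduling tests at random on many scales, as our
monitors do, comes from this literature. Corollary~\ref{cor:noisy} gives the
rates in $S^\star$ and $V$ without logarithms.

A probe is a one-sided sequential test in the spirit of \citet{page1954}, and
counting last upcrossings is a classical device for random walks. Bounding the
cost of a strategy by its initial wealth is familiar from coin betting
\citep{orabona2016}. The quadratic betting rule $q$ is a discrete counterpart
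of the polynomial weights of \citet{audibert2009}. As in their work, it is what
avoids a factor $\log A$.

\section{Concentration Inequalities}\label{app:conc}

The following facts are standard.

\begin{lemma}\label{lem:conc}
Let $(X_k)$ be bounded and adapted to a filtration $(\mathcal F_k)$, write
$\E_k=\E[\,\cdot\mid\mathcal F_{k-1}]$, and let $z,b,h>0$. Each statement below
holds with probability at least $1-e^{-z}$, simultaneously for all $n$. Sums
are over $k\le n$.
\begin{enumerate}[nosep,label=\textup{(\roman*)}]
\item $\sum X_k\le\sum\log\E_k[e^{X_k}]+z$.
\item If $0\le X_k\le b$, then $\sum X_k\le2\sum\E_k[X_k]+bz$.
\item If $0\le X_k\le b$, then $\sum\E_k[X_k]\le2\sum X_k+2bz$.
\item If $|X_k|\le8$ and $\E_k[X_k]=0$, then $\sum X_k\le n/h+32hz$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Ville's inequality for the martingale
$\prod_ke^{X_k}/\E_k[e^{X_k}]$. For (ii) and (iii), apply (i) to $\pm X_k/b$,
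using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. For (iv), apply (i) to
$\lambda X_k$ with $\lambda=1/(32h)$, and use Hoeffding's lemma
$\log\E_k[e^{\lambda X_k}]\le32\lambda^2$.
\end{proof}

If each trial in a sequence succeeds with conditional probability at least
$\rho$, then the number of trials up to the first success is stochastically
dominated by a geometric variable $G_\rho$ on $\{1,2,\dots\}$. For
$0\le\lambda\le\rho/2$,
\begin{equation}\label{eq:geom}
\E[e^{\lambda G_\rho}]=\frac{\rho}{e^{-\lambda}-1+\rho}
\le\frac\rho{\rho-\lambda}\le e^{2\lambda/\rho}.
\end{equation}
We also use $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$.

\section{Guarantees of a Trap (Lemma~\ref{lem:trap})}\label{app:trap}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Delete from $I$ the prefix, possibly empty, with the smallest sum of $r_t(a)$,
and label the remaining rounds $1,\dots,n$. Then
$R_t=\pi\sum_{s\le t}r_s(a)$ satisfies $R_t\ge0$ for all $t$, and
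$R_n\ge128g$. Condition on the history before round $1$. Let $t_1$ be the first
round with $R_{t_1}\ge10g$. Then $R_t\le10g+\frac12$ for all $t\le t_1$.

\paragraph{Arm $a$ is promoted by round $t_1$ with probability at least $w/4$.}
For each round, draw in advance whether it is a probe of $a$, the outcome that
a duel for $a$ would have, and the seed coin. Let $\zeta_t$ be that outcome if
the round is a probe of $a$, and $0$ otherwise. Since $p_t$ and $c_t$ are
fixed, the $\zeta_t$ are independent of each other and of the seed coins. They
satisfy $\E[\zeta_t]=\pi r_t(a)/(2A)$ and $\E[\zeta_t^2]=\pi/(2A)$. The walk
$Z_t=\sum_{s\le t}\zeta_s$ therefore has
\[
\E[Z_{t_1}]\ge\frac{10g}{2A}=5h,\qquad
\mathrm{Var}(Z_{t_1})\le\frac m{2A}=\frac{h^2}2.
\]
By Chebyshev's inequality, $Z_{t_1}\ge4h$ with probability at least $\frac12$.

Fix such a walk. Let $H=\lceil h\rceil\le2h$, and let $t^\star\le t_1$ be the
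first round with $Z_{t^\star}=2H$. For $k\in[H]$, let $s_k\le t^\star$ be the
last round up to $t^\star$ in which $Z$ steps from $k-1$ to $k$. These rounds
are distinct, and $Z_t\ge k$ for $s_k\le t\le t^\star$. Suppose that a seed is
added in round $s_k$. From the duel of that round until the next promotion of
$a$, we have $y(a)\ge2+Z_t-k\ge2$ as long as $t\le t^\star$, because every
probe of $a$ in this period holds a duel. Since $2+Z_{t^\star}-k>h$, a
promotion occurs by round $t^\star$. The probability that some $s_k$ receives a
seed is $1-(1-w/h)^H\ge1-e^{-w}\ge w/2$. This proves the claim.

\paragraph{After a promotion, the purse grows by $g$ with probability at least
$1/2$.}
Condition on the history up to the first promotion of $a$, in a round
$\tau\le t_1$. Consider the potential
\[
U=\frac m{x(a)+1},
\]
which is at most $m/h=g$ at that moment. When $x=x(a)\ge1$, removing a token
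raises $U$ by $1/q(x)$, and adding one lowers it by
$\frac x{x+2}\cdot\frac1{q(x)}$. The three kinds of moves affect $U$ as
follows.
\begin{itemize}[nosep]
\item A probe cannot raise $U$.
\item One iteration of the collection loop raises $U$ by at most $1/Q\le1$ in
expectation.
\item For a bet in round $t$, write $r=r_t(a)$. If $x\ge1$, the expected change
of $U$ is
\[
\frac{1-r}2-\frac{1+r}2\cdot\frac x{x+2}=-r+\frac{1+r}{x+2}
\le-r+\frac{3U}{2m}.
\]
The final bound also holds for $x=0$, where the change is $0$ and $U=m$.
\end{itemize}
Stop the process as soon as $\lceil g\rceil$ further tokens have entered the
purse, even inside a collection loop, or else at the end of round $n$. Let
$\tau'$ be the round in which it stops. For $\tau\le t\le n$, let $v_t$ be the
expectation of the stopped potential after round $t$, and let $v=\max_tv_t$.
Each round is a bet with probability $\pi/2$, and at most $\lceil g\rceil$
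collection moves occur. Summing the expected changes gives
\[
v_t\le g+\lceil g\rceil-\tfrac12\big(\E[R_{\min\{t,\tau'\}}]-R_\tau\big)
+\frac{3\pi n}{4m}\,v.
\]
Using $R_\tau\le10g+\frac12$, $g\ge2$ and $\pi n\le m$, we obtain
\[
v_t+\tfrac12\E[R_{\min\{t,\tau'\}}]\le8g+\tfrac34v.
\]
Both terms on the left are nonnegative. Maximizing over $t$ gives $v\le32g$,
and then $t=n$ gives $\E[R_{\tau'}]\le64g$. If the purse grows by less than
$g$, then $\tau'=n$ and $R_{\tau'}\ge128g$. By Markov's inequality, this has
probability at most $\frac12$. The two claims together prove the lemma.
\end{proof}

\paragraph{Stretches and lapses.}
We apply Lemma~\ref{lem:trap} through the following construction, which is used
only in the analysis. Fix the distributions $p_t$, a comparator $u$, a number
$g\ge2$, and a set $F$ of rounds. Split $F$ into \emph{parts} according to the
segments of $u$. Scan each part in order and cut it into \emph{stretches}:
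close the current stretch as soon as it contains a run of consecutive elements
over which $r_t(u_t)$ sums to at least $256g$. A closed stretch is a
\emph{lapse}. Only the last stretch of a part can fail to be a lapse. Since
$|r_t|\le\frac12$, every lapse has at least $g$ rounds, and
\begin{equation}\label{eq:stretch}
\sum_{t\in I}r_t(u_t)\le257g\qquad
\text{for every run $I$ of consecutive elements of a stretch.}
\end{equation}

\section{Guarantees of the Base Learner (Lemma~\ref{lem:base})}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $P^{\mathrm G}_t$ be the sum of the guards' purses after round $t$. Each
round adds a seed with probability at most $1/h$. By \eqref{eq:account} and
Lemma~\ref{lem:conc}(ii), with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:guard}
P^{\mathrm G}_t-\XG_t\le2T/h+z\qquad\text{for all }t.
\end{equation}
This gives the first claim.

Call round $s$ \emph{fresh} if $u$ is constant from the start of the current
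phase through round $s$, and \emph{stale} otherwise. This is determined before
the round is played. Let $\chi_s$ indicate that $s$ is a learning round. Both
$2\chi_s(c_s(a_s)-c_s(u_s))$ and $4(1-\chi_s)r_s(u_s)$ have conditional mean
$2r_s(u_s)$. By Lemma~\ref{lem:conc}(iv), with probability at least $1-e^{-z}$,
for all $t$,
\begin{equation}\label{eq:split}
2\sum_{s\le t}r_s(u_s)\le
2\underbrace{\sum_{\text{fresh }s\le t}\chi_s(c_s(a_s)-c_s(u_s))}_{\term_1}
+4\underbrace{\sum_{\text{stale }s\le t}(1-\chi_s)r_s(u_s)}_{\term_2}
+\frac Th+32hz.
\end{equation}

\paragraph{Bounding $\term_1$.}
Within one phase, the fresh learning rounds up to $t$ form a prefix of the
phase's learning rounds, and $u_s$ equals a single arm $a$ on them. The sums in
the next two displays run over this prefix. The standard inequality for
follow-the-regularized-leader \citep[Theorem 28.5]{lattimore2020} bounds its
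regret by the range of $\psi$ plus
$\sum_s\max_p\{\inner{p_s-p,\hat c_s}-D_\psi(p,p_s)\}$, where $D_\psi$ is the
Bregman divergence. The range is at most $2\sqrt{Am}=2g$. With
$d_b=\sqrt{p_s(b)}-\sqrt{p(b)}$, we have
$D_\psi(p,p_s)=\sqrt m\sum_bd_b^2/\sqrt{p_s(b)}$ and
$p_s(b)-p(b)\le2\sqrt{p_s(b)}\,d_b$. Since $\hat c_s\ge0$, maximizing over each
$d_b$ gives
\[
\sum_s\big(\inner{p_s,\hat c_s}-\hat c_s(a)\big)
\le2g+\sum_{s,b}\frac{p_s(b)^{3/2}\hat c_s(b)^2}{\sqrt m}
\le2g+\sum_{s,b}\sqrt{\frac{p_s(b)}m}\,\hat c_s(b).
\]
Now $c_s(a_s)=\sum_b(p_s(b)+1/g)\hat c_s(b)$, and
$\sum_{s,b}(\sqrt{p_s(b)/m}+1/g)\le\sqrt{Am}+Am/g=2g$. Therefore
\[
\sum_s\big(c_s(a_s)-c_s(a)\big)\le4g+\sum_s\inner{\kappa_s,\hat c_s-c_s},
\qquad
\kappa_s(b)=\sqrt{\frac{p_s(b)}m}+\frac1g+\ind\{b=u_s\}\le3.
\]
We bound the last sum by the argument of \citet{neu2015}. Put
$f(b)=\kappa_s(b)c_s(b)/(3g)\le1/g$. In a learning round,
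\[
\frac{\inner{\kappa_s,\hat c_s}}{3g}\le\frac{f(a_s)}{p_s(a_s)+f(a_s)}
\le\log\Big(1+\frac{f(a_s)}{p_s(a_s)}\Big).
\]
So $\exp(\inner{\kappa_s,\hat c_s-c_s}/(3g))$ has conditional mean at most
$(1+\sum_bf(b))e^{-\sum_bf(b)}\le1$. Apply Lemma~\ref{lem:conc}(i) once, to the
fresh learning rounds of all phases. At most $1+T/m+P^{\mathrm G}_t/(8g)$
phases have begun by round $t$. Hence, with probability at least $1-e^{-z}$,
for all $t$,
\begin{equation}\label{eq:term1}
2\,\term_1\le8g+8T/h+P^{\mathrm G}_t+6gz.
\end{equation}

\paragraph{Bounding $\term_2$.}
Consider one phase and condition on the past. Draw its learning rounds and
their pulls in advance, as though the guard could not end the phase, and
condition on these too. This fixes $p_s$. The guard is then called
independently with probability $\frac12$ in each non-learning round. Form
stretches from the non-learning rounds that would be stale, and let $\Lambda$
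be the number of lapses completed within the actual phase.

If the phase has no stale round, then $\Lambda=0$. Otherwise, condition on the
history before its first stale round. By Lemma~\ref{lem:trap} with
$\pi=\frac12$, each lapse adds at least $g$ to the purse with conditional
probability at least $\frac18$. The phase is over by the end of the eighth such
lapse. So $\Lambda$ is dominated by a sum of eight independent copies of
$G_{1/8}$, and \eqref{eq:geom} gives
\[
\E\exp\big(\Lambda/16-8\,\ind\{\text{the phase has a stale round}\}\big)\le1.
\]
Fewer than $S$ phases have a stale round. By Lemma~\ref{lem:conc}(i) applied
over phases, with probability at least $1-e^{-z}$ the whole run completes at
most $16(8S+z)$ lapses.

Each part that is reached belongs to a segment that starts strictly inside the
part's phase. So fewer than $S$ parts are reached, and each contributes at most
one stretch that is begun but is not a completed lapse. By \eqref{eq:stretch},
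for all $t$,
\[
\term_2\le257g\,(129S+16z).
\]
Insert this and \eqref{eq:term1} into \eqref{eq:split}, subtract $\XG_t$, and
use \eqref{eq:guard}.
\end{proof}

\section{Guarantees of the Monitors (Lemma~\ref{lem:cost},
Lemma~\ref{lem:audit})}

Throughout this appendix, we fix an epoch $\ell$, condition on the history
before it, and ignore its stopping rule.

\subsection{Cost of Monitoring (Lemma~\ref{lem:cost})}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Fix a monitor $i>\ell$. At round $t$, let $\wake_i$ be the number of blocks in
which it has woken up, and let $W_i$ be the sum of $w_k$ over the blocks begun.
Let $P^{\mathrm H}_i$ and $P^{\mathrm S}_i$ be the total purses of its hunters
and of its scouts.

By \eqref{eq:update}, $d_k=w_k-\omega_i\ge0$ satisfies $d_1=0$ and
$d_{k+1}\le(1-\alpha_i)d_k+\alpha_i\beta Y_k$. Hence
$\sum_{k\le n}d_k\le\beta\sum_{k<n}Y_k$. Since $m_i\le T$, there are at most
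$2T/m_i=2B_i/g_i$ blocks, so
\[
g_iW_i\le2\omega_iB_i+\beta P^{\mathrm H}_i.
\]
Apply Lemma~\ref{lem:conc}(ii) to the sequence of all waking coins of monitor
$i$. With probability at least $1-e^{-z-i}$, at all times,
\[
\wake_i\le2\big(W_i+\beta P^{\mathrm S}_i/g_i\big)+z+i.
\]
By \eqref{eq:scales}, $ig_i\le i4^{-i}B_i\le2\omega_iB_i$. Combining these
bounds gives
\[
g_i(\wake_i+W_i)\le8\omega_iB_i+3\beta(P^{\mathrm H}_i+P^{\mathrm S}_i)+g_iz.
\]
Sum over $i>\ell$, using $\sum_{i\ge1}\omega_iB_i\le2B_0$ and
$\sum_{i>\ell}g_i\le g_\ell$. With probability at least $1-e^{-z}$, for all
$t$,
\begin{equation}\label{eq:wake}
\sum_{i>\ell}g_i(\wake_i+W_i)\le16B_0+\tfrac14P_t+g_\ell z.
\end{equation}

In one round, monitor $i$ adds a seed with probability at most $1/h_i$ if it is
awake, and at most $\frac1{L_i}\cdot\frac{w_k}{h_i/L_i}=w_k/h_i$ if it is
asleep. A block has $m_i=g_ih_i$ rounds. So the sum of these probabilities over
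monitors and rounds is at most the left side of \eqref{eq:wake}. At most one
seed is added per round. By Lemma~\ref{lem:conc}(ii), except with further
probability $e^{-z}$, the monitors have added at most
$32B_0+\frac12P_t+3g_\ell z$ seeds by round $t$, for all $t$. The lemma now
follows from \eqref{eq:account}.
\end{proof}

\subsection{Lapses Missed by a Monitor}\label{app:missed}

Let $F_i$ be the set of rounds offered to monitor $i$. In this subsection we
condition on all randomness of $\Base$ and of the monitors above $i$, including
the randomness of their duels. This fixes $F_i$ and every $p_t$, and leaves the
randomness of monitor $i$ untouched. We drop the subscript $i$ from
$h,g,m,L,\omega,\alpha$.

In each block, form stretches from the rounds of $F_i$ in that block. A lapse
is \emph{missed} if the monitor is asleep at the start of its first round.
Otherwise it is \emph{watched}, and then the monitor is awake throughout it. By
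Lemma~\ref{lem:trap} with $\pi=1$,
\begin{equation}\label{eq:watched}
\text{a watched lapse adds at least $g$ to the hunter's purse with conditional
probability at least }\tfrac18.
\end{equation}
Let $M_k$ be the number of lapses in block $k$, which is fixed by the
conditioning. Let $D_k$ be the number of them that are missed. Define
\[
\rho_k=\frac{\beta w_k}{16L},\qquad
\mu_k=\ind\{w_k<1\}\min\{M_k,1/\rho_k\},\qquad
X_k=\ind\{w_k<1\}\frac{Y_k}{w_k}.
\]

\begin{lemma}\label{lem:block}
Given the monitor's history before block $k$, and for
$0\le\lambda\le\rho_k/2$,
\[
\log\E[e^{\lambda D_k}]\le3\lambda\mu_k\qquad\text{and}\qquad
\E[X_k]\ge\beta\mu_k/512.
\]
\end{lemma}

\begin{proof}
We omit the index $k$. If $w\ge1$, the monitor is awake for the whole block,
and $D=\mu=X=0$. Assume $w<1$.

\paragraph{The case $M\le4L$.}
Here $\mu=M$, because $1/\rho\ge4L$. The first claim follows from $D\le M$.
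With probability $w$, the monitor is awake from the start. Applying
\eqref{eq:watched} to the first $\min\{M,L\}$ lapses gives
$\E[Y]\ge w\min\{M,L\}/8\ge wM/32$.

\paragraph{The case $M>4L$.}
Each lapse has at least $g$ rounds, so $h=m/g\ge M>L$. The scout therefore has
scale $h/L$, and its values of $g$ and $m$ are $g/L$ and $m/L^2$. Call a lapse
\emph{short} if it has at most $m/L$ rounds. Fewer than $L$ lapses of the block
are not short.

Suppose that a short lapse begins while the monitor is asleep. Run the scout
through the lapse ignoring wake-ups, and then reveal the coins attached to its
tokens. By Lemma~\ref{lem:trap} with $\pi=1/L$, it collects at least $g/L$
tokens with probability at least $w/8$. The actual run agrees with this one
until the first successful coin. Hence the monitor wakes up by the end of the
lapse with conditional probability at least
\[
\frac w8\big(1-e^{-\beta/L}\big)\ge\rho.
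\]
It follows that $D$ is stochastically dominated by $L+G_\rho$. Together with
$D\le M$ and \eqref{eq:geom}, this gives
$\log\E[e^{\lambda D}]\le\lambda\min\{M,L+2/\rho\}\le3\lambda\mu$.

At least $M-2L\ge M/2$ of the first $M-L$ lapses are short. So the last $L$
lapses are all watched with probability at least
$1-e^{-\rho M/2}\ge\rho\mu/4$. By \eqref{eq:watched},
$\E[Y]\ge\frac L8\cdot\frac{\rho\mu}4=\beta w\mu/512$.
\end{proof}

\begin{lemma}\label{lem:missed}
Let $z\ge1$. With probability at least $1-2e^{-z}$, monitor $i$ satisfies
$\sum_{k\le K}D_k\le C\big(K+(z+i)/\alpha_i\big)$ for all $K$.
\end{lemma}

\begin{proof}
Since $w_k\ge\omega$, we have $0\le X_k\le L/\omega=1/\alpha$, and
$\lambda=\beta\alpha/32$ is at most $\rho_k/2$ for every $k$. By
Lemma~\ref{lem:block} and parts (i) and (iii) of Lemma~\ref{lem:conc}, with
probability at least $1-2e^{-z}$, for all $K$,
\begin{equation}\label{eq:DX}
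\sum_{k\le K}D_k\le3\sum_{k\le K}\mu_k+\frac{32z}{\beta\alpha},\qquad
\frac\beta{512}\sum_{k\le K}\mu_k\le2\sum_{k\le K}X_k+\frac{2z}\alpha.
\end{equation}
It remains to bound $\sum_kX_k$, which we do pathwise. Let
$\Phi(w)=\log\min\{w,2\}$. If $w_k<1$, then $\alpha\beta Y_k\le\omega\le w_k$,
and so $w_k+\alpha\beta Y_k\le2$. Use $\log(1+x)\ge x/2$ on $[0,1]$ and
$\log(1-\alpha)\ge-2\alpha$. Whether or not $w_k<1$, the update
\eqref{eq:update} then gives
\[
\Phi(w_{k+1})-\Phi(w_k)\ge-2\alpha+\tfrac12\alpha\beta X_k.
\]
(For a final block cut short by the horizon, define $w_{k+1}$ by the same
update.) The left side sums to at most $\log(2/\omega)=\log2+i\log3$. Thus
\[
\sum_{k\le K}X_k\le\frac2\beta\Big(2K+\frac{\log2+i\log3}\alpha\Big),
\]
and \eqref{eq:DX} completes the proof.
\end{proof}

\subsection{Relating Regret to Revenue (Lemma~\ref{lem:audit})}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
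An awake finer monitor takes rounds away from monitor $j$. We charge the regret
in those rounds to the finer monitor.

Consider the start of round $s$, after any coins for new blocks have been
tossed. Let $i_s$ be the largest $i>j$ such that monitor $i$ is awake, and let
$i_s=j$ if there is none. All monitors above $i_s$ are asleep. So, given the
past, round $s$ is offered to monitor $i_s$ with probability $\theta_{i_s}$,
where
\[
\theta_i=\frac14\prod_{i<i'\le J}\Big(1-\frac1{L_{i'}}\Big)\ge\frac18.
\]
Apply Lemma~\ref{lem:conc}(iv) to
$r_s(u_s)\big(1-\ind\{s\in F_{i_s}\}/\theta_{i_s}\big)$. A round belongs to
$F_i$ only if all monitors above $i$ are asleep. Hence, with probability at
least $1-e^{-z}$, for all $t$,
\begin{equation}\label{eq:route}
\sum_{s\le t}r_s(u_s)\le\frac t{h_j}+32h_jz
+\underbrace{\sum_{i>j}\frac1{\theta_i}
\sum_{\substack{s\le t,\ s\in F_i\\ i\text{ awake}}}r_s(u_s)}_{\term_1}
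+\underbrace{\frac1{\theta_j}\sum_{s\le t,\ s\in F_j}r_s(u_s)}_{\term_2}.
\end{equation}

Let $N_i$ be the number of watched lapses of monitor $i$ that are completed by
round $t$. Under the conditioning of Appendix~\ref{app:missed},
\eqref{eq:watched} and Lemma~\ref{lem:conc}(iii) give
$N_i\le16(P^{\mathrm H}_i/g_i+z+i)$ for all $t$, with probability at least
$1-e^{-z-i}$. The same bound then holds unconditionally. By a union bound, with
probability at least $1-e^{-z}$, for all $t$,
\begin{equation}\label{eq:N}
\sum_{i\ge j}g_iN_i\le16P_t+Cg_j(z+j).
\end{equation}

\paragraph{Bounding $\term_1$.}
We count the stretches of monitor $i$ that meet its awake rounds up to $t$.
There are $N_i$ completed watched lapses. There are at most $\wake_i$ missed
lapses, namely those in progress at a wake-up. Any other such stretch is the
last one begun in its part, and the blocks with a wake-up contain at most
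$\wake_i+S_t$ parts begun by round $t$. The awake rounds up to $t$ form a run
within each stretch. By \eqref{eq:stretch},
\[
\term_1\le8\cdot257\sum_{i>j}g_i\,(N_i+2\,\wake_i+S_t).
\]

\paragraph{Bounding $\term_2$.}
Monitor $j$ has begun $K=\lceil t/m_j\rceil$ blocks and at most $K+S_t$ parts.
Each stretch begun by round $t$ is a completed watched lapse, a missed lapse,
or the last one begun in its part. By \eqref{eq:stretch} and
Lemma~\ref{lem:missed},
\[
\term_2\le8\cdot257\,g_j\Big(N_j+\sum_{k\le K}D_k+K+S_t\Big)
\le C\Big(g_jN_j+\frac t{h_j}+g_jS_t+\frac{g_j(z+j)}{\alpha_j}\Big).
\]

Insert both bounds into \eqref{eq:route}. The lemma follows from \eqref{eq:N},
\eqref{eq:wake} and $\sum_{i>j}g_i\le g_j$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:noisy}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le j\le J$, fix a comparator $u^j$ of least loss among those with at
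most $\nu4^j$ segments. For each pair $(\ell,j)$, condition on the history at
the start of epoch $\ell$, if that epoch is reached. With $z+\ell+j$ in place
of $z$ and with comparator $u^j$, apply Lemma~\ref{lem:base},
Lemma~\ref{lem:cost} and, if $\ell<j$, Lemma~\ref{lem:audit}. Also apply
Lemma~\ref{lem:conc}(iv) to $(\epsilon_t)$ with $h=h_\ell$. The total failure
probability is at most $C\sum_{\ell,j}e^{-z-\ell-j}\le Ce^{-z}$. Assume that
none of these events fails.

Fix $j$. Let $\Reg^{(\ell)}$ be the regret against $u^j$ in epoch $\ell$, and
let $P^{(\ell)}$ be the final revenue of that epoch. By \eqref{eq:decomp},
\begin{equation}\label{eq:epoch}
\Reg^{(\ell)}\le2\sum_sr_s(u^j_s)-\XG-\XM+B_\ell+32h_\ell(z+\ell+j),
\end{equation}
where the sum, $\XG$ and $\XM$ are taken over the whole epoch.

\paragraph{Epochs $\ell\ge j$.}
By \eqref{eq:scales}, both $g_\ell\nu4^j$ and $g_\ell(\ell+j)$ are at most
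$B_\ell$. So Lemma~\ref{lem:base}, Lemma~\ref{lem:cost} and \eqref{eq:epoch}
give
\[
\Reg^{(\ell)}\le C_1(B_\ell+g_\ell z)-\tfrac12P^{(\ell)},
\]
where $C_1\ge1$ is an absolute constant that does not depend on $\Gamma$. Set
$\Gamma=4C_1$. Every epoch that is followed by another has
$\frac12P^{(\ell)}\ge2C_1B_\ell=C_1B_{\ell+1}$. The sum over the epochs reached
therefore telescopes:
\[
\sum_{\ell\ge j}\Reg^{(\ell)}\le C_1B_j+2C_1g_jz\le2C_1B_j(1+z/\nu).
\]

\paragraph{Epochs $\ell<j$.}
Suppose that epoch $\ell$ has $T_\ell$ rounds and meets $S^{(\ell)}$ segments
of $u^j$. Before its last round, its revenue is below $\Gamma B_\ell$. Apply
Lemma~\ref{lem:audit} at that time, and note that the last round adds at most
$\frac12$ to $\sum_sr_s(u^j_s)$. Bound $-\XG$ by the first claim of
Lemma~\ref{lem:base}, and $-\XM$ by Lemma~\ref{lem:cost}. Then \eqref{eq:epoch}
gives
\[
\Reg^{(\ell)}\le C\Big(\Gamma B_\ell+g_\ell(z+j)+\frac{T_\ell}{h_j}
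+g_jS^{(\ell)}+\frac{g_j(z+j)}{\alpha_j}\Big).
\]
We sum the five terms over $\ell<j$, using \eqref{eq:scales}:
\begin{gather*}
\sum_\ell B_\ell\le B_j,\qquad
\sum_\ell g_\ell(z+j)\le2B_0\Big(\frac z\nu+j\Big)
\le2B_j\Big(1+\frac z\nu\Big),\qquad
\sum_\ell\frac{T_\ell}{h_j}\le B_j,\\
\sum_\ell g_jS^{(\ell)}\le g_j(\nu4^j+j)\le2B_j,\qquad
\sum_\ell\frac{g_j(z+j)}{\alpha_j}\le j(z+j)L_j3^jg_j\le Cz4^jg_j
\le CB_j\frac z\nu.
\end{gather*}

\paragraph{Combining the epochs.}
For every $j$, the regret against $u^j$ is at most $CB_j(1+z/\nu)$. If
$S\le\nu4^J$, take the least $j$ with $S\le\nu4^j$. Then $\Reg_S$ is at most
the regret against $u^j$. Also $\nu4^j\le\max\{\nu,4S\}$, so
$B_j\le4\sqrt{(S+\nu)AT}$. If $S>\nu4^J$, then $S>T/(4A)$, and
$\Reg_S\le T\le2\sqrt{SAT}$. This proves \eqref{eq:main}.

The algorithm does not depend on $z$, so integrating the tail bound gives (a).
Taking $z=\nu+\log C$, with $C\ge1$ the constant in the failure probability,
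gives (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
The vectors $c_t$ are independent of the learner's randomness, so
Theorem~\ref{thm:main} applies conditionally on them. Fix a deterministic
comparator $u$ with at most $S$ segments. The difference between
$\bar c_t(a_t)-\bar c_t(u_t)$ and $c_t(a_t)-c_t(u_t)$ is a martingale
difference bounded by $2$. Hence $\sum_t(\bar c_t(a_t)-\bar c_t(u_t))$ has
expectation at most $\E[\Reg_S]$. By Azuma's inequality, it is at most
$\Reg_S+\sqrt{8T\log(1/\delta)}$ with probability at least $1-\delta$.

We use three comparators. The best fixed arm for the means gives the bound on
$\SReg$. A mean-optimal sequence with $S^\star$ segments gives the first bound
on $\DReg$. For the second, let
$k=\max\{1,\lceil(V^2T/A)^{1/3}\rceil\}\le T$, and split time into $k$
intervals of length at most $2T/k$. In each interval, play an arm that is
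mean-optimal in its first round. This comparator has at most $k$ segments, and
its mean loss exceeds $\sum_t\min_a\bar c_t(a)$ by at most $4TV/k$. Finally,
$\sqrt{kAT}+TV/k=O(\sqrt{AT}+(AV)^{1/3}T^{2/3})$.
\end{proof}

\end{document}
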